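# The Oversampling Error and the Second-Order Capacity of the Peak Limited and Band Limited Channel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peleg and Shamai bounded the capacity of the Peak-Power Limited (PPL) band-limited Gaussian channel through the volume of the set of admissible signals, expressed as a power efficiency $\gamma$. They estimated this volume with the peak limit enforced on an oversampled grid. We find the exact leading error of both steps. For low pass signals, enforcing the limit only on $L$ equally spaced samples per Nyquist interval multiplies the power efficiency by $1+\pi^2/(36L^2)+o(L^{-2})$, as the integer $L$ and the signal duration tend to infinity. In particular, Shannon's upper bound $2/\pi e$ is not tight. As the Signal to Noise Ratio (SNR) $\rho$ tends to infinity, the capacity exceeds the volume bound by $(\alpha+o(1))\sqrt{d/\rho}$ nats per Nyquist interval. Here $d=1$ for low pass and $d=2$ for band pass signals, and $\alpha$ is the boundary constant of the scalar peak limited channel. The maximal entropy input attains a strictly smaller constant. The value of $\gamma$ itself is not determined here.

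**Keywords:** peak power; capacity; band limited; oversampling; entropy

## 1 Introduction

We study the Additive White Gaussian Noise (AWGN) channel whose input is band-limited and obeys a peak limit at every instant. Shannon [2] showed that at high SNR it behaves like the average power limited channel with the power reduced by a bounded factor. For low pass signals he bounded the power efficiency by $\gamma\le 2/\pi e=0.234$, by keeping the limit on the Nyquist rate samples only; see also [3].

Peleg and Shamai [1] related $\gamma$ to the volume of the convex body of admissible signals. With periodic signals and 30-fold oversampling they estimated $\gamma\approx0.18$ for low pass and $\gamma\approx0.285$ for band pass signals. They also proposed super-Nyquist sampling as a route to sharper upper bounds. Their later work [4] adds an upper bound which meets the volume bound at high SNR, and [5] develops volume bounds for other constraints.

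This leaves two questions on how far the approach can be improved. The first is how much an $L$-fold oversampled limit overstates $\gamma$. The classical worst-case bound on the peak between samples, e.g. [6], confines the relative error to the range from $0$ to about $\pi^2/(4L^2)$. It does not show that the error is positive for long signals.

The second question is how far the capacity lies above the volume bound. For Smith's scalar channel [7], the answer was recently given by Fan, Zou, Gao and Wang [8]. For vector channels there are upper bounds based on intrinsic volumes [9], [10]. We know of no previous determination of either error for the continuous-time channel.

In this work we determine both to leading order. The difficulty is that the signal duration $N$ is unbounded. An expansion around the boundary of a body of fixed dimension treats one peak at a time. Here, about $N\varepsilon$ peaks lie within $\varepsilon$ of the limit, and the band limit couples all of them.

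Our approach uses the Brunn–Minkowski inequality to show that these peaks are narrow and far apart, for every signal ensemble of nearly maximal entropy. Their heights can then be changed almost independently, at a computable cost in entropy.

Notation: Logarithms are natural. Differential and discrete entropies are $h$ and $H$, and $\|f\|=\sup_t|f(t)|$. The standard Gaussian density and tail are $\phi$ and $Q$. The indicator of $(-\infty,0]$ is $1_-$. The letter $c$ denotes an absolute constant which may change from line to line.

## 2 System model and results

We take the Nyquist interval and the peak power to be 1. For odd $N$, the signals are the trigonometric polynomials
$$f(t)=\sum_{|k|<N/2}c_ke^{2\pi \mathrm{i}kt/N}.$$
They are real in the low pass case ($d=1$) and complex in the band pass case ($d=2$). These are the cyclic prefix signals of [1]. Volumes and entropies refer to the samples $(f(0),\dots,f(N-1))\in\mathbb R^{dN}$. The channel is
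$$y=x+\sigma Z,\qquad \sigma^2=1/(d\rho),$$
where $Z$ is standard Gaussian in $\mathbb R^{dN}$, and hence stationary as a function of $t$.

Let $T_L=\frac1L\mathbb Z$ for a positive integer $L$, and let $T_\infty=\mathbb R$. Let $K_{N,L}$ be the body of signals with $|f|\le1$ on $T_L$, and $V_{N,L}$ its volume. Define
$$\gamma_{N,L}=\frac{d\,V_{N,L}^{2/(dN)}}{2\pi e},\qquad C_{N,L}(\rho)=\frac1N\sup_{x\in K_{N,L}}I(x;y),$$
the supremum being over input distributions. We omit the index $L$ when $L=\infty$. The volume bound of [1] is $C_N\ge\frac d2\log(1+\gamma_N\rho)$.

We use the classical inequalities of Bernstein and M. Riesz:
$$\|f'\|\le\pi\|f\|,\qquad \|f\|\le\sec\Big(\frac{\pi}{2L}\Big)\max_{T_L}|f|\quad(L\ge2).\tag{1}$$

**Theorem 1.** *For low pass signals, as $N$ and $L$ tend to infinity in any manner,*
$$\log\frac{\gamma_{N,L}}{\gamma_N}=\frac{\pi^2+o(1)}{36L^2}.$$

For the second result we need the following part of [8, Theorem 1.3], with the axis reversed. There is a positive measure $\mu$ on $(-\infty,0]$, with bounded mass on unit intervals, such that $g_*=\mu*\phi$ satisfies:

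- $g_*(u)=O(e^{-u^2/2})$ for $u>0$, and $g_*(u)-1=O(e^{-|u|^{2/3}/c})$ for $u\le0$;
- $\phi*\log g_*\ge0$ on $(-\infty,0]$;
- $\int(g_*-1_-)=\int(g_*-g_*\log g_*-1_-)$.

The common value of the last two integrals is denoted $\alpha$. By the same theorem, $\alpha_0<\alpha\le\sqrt{\pi e/2}$, where $\alpha_0=-\int Q\log Q\approx0.903$.

**Theorem 2.** *For $d=1,2$, as $N$ and $\rho$ tend to infinity in any manner, uniformly in $L\in\{2,3,\dots,\infty\}$,*
$$C_{N,L}(\rho)=\frac d2\log(\gamma_{N,L}\,\rho)+(\alpha+o(1))\sqrt{d/\rho}.$$
*The rate of the uniform input on $K_{N,L}$ has the same expansion with $\alpha_0$ in place of $\alpha$.*

Thus for low pass signals, as $N,L,\rho\to\infty$,
$$C_{N,L}(\rho)=\frac12\log(\gamma_N\rho)+\frac{\pi^2}{72L^2}+\frac{\alpha}{\sqrt\rho}+o\big(L^{-2}+\rho^{-1/2}\big).$$

Let $C(\rho)$ be the capacity of the general PPL channel, whose inputs need not be periodic. Appendix B gives its definition and proves the following.

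**Corollary.** *The limit $\gamma=\lim_N\gamma_N$ exists and is positive, and as $\rho\to\infty$,*
$$C(\rho)=\frac d2\log(1+\gamma\rho)+(\alpha+o(1))\sqrt{d/\rho}.$$
*For low pass signals, $\gamma<2/\pi e$.*

## 3 Analysis

### 3.1 General analysis

We consider a sequence of systems with $N\to\infty$, a scale $\varepsilon\to0$ and arbitrary $L\in\{2,\dots,\infty\}$. The index of the sequence is suppressed, and $K,V$ stand for $K_{N,L},V_{N,L}$. It suffices to prove each limit along some subsequence of every such sequence, so we pass to subsequences freely.

Divide time into cells $I_i=[i,i+1)$, with $i$ modulo $N$. Put
$$M_i(f)=\sup_{t\in T_L\cap I_i}|f(t)|,\qquad u_i(f)=\frac{M_i(f)-1}{\varepsilon}.$$
We call $u_i$ the *height* of cell $i$. The height of a point $t$ is $(|f(t)|-1)/\varepsilon$. For a random signal, write
$$\langle X_i\rangle=\frac1{dN\varepsilon}\sum_iE X_i,\qquad G(f)=\frac{h(f)-\log V}{dN\varepsilon}.$$
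The *rate* of a property of cells is $\langle 1\{\text{cell } i\text{ has the property}\}\rangle$.

**Lemma 1.** *For $w_i\ge0$,*
$$\operatorname{Vol}\{f:M_i(f)\le1+w_i\text{ for all }i\}\le V\exp\Big(d\sum_iw_i\Big).\tag{2}$$
*Consequently, for a fixed real $w$,*
$$\limsup\langle(u_i(f)-w)_+\rangle\le m\quad\text{implies}\quad\limsup G(f)\le w+2\sqrt m.\tag{3}$$

*Proof.* The $N$ integer time shifts of the body in (2) have equal volumes. Each $M_i$ is a seminorm, so their Minkowski average lies in $(1+\frac1N\sum w_i)K$. The Brunn–Minkowski inequality gives (2).

Let $\Gamma(f)=\sum_i(M_i(f)-1)_+$. Averaging (2) over independent exponential $w_i$ of mean $\tau<1/d$ gives
$$\int e^{-\Gamma(f)/\tau}df\le V(1-d\tau)^{-N}.\tag{4}$$
Hence $h(f)\le\log V-N\log(1-d\tau)+E\Gamma(f)/\tau$. Apply this to $f/(1+w\varepsilon)$ with $\tau=\theta\varepsilon$. We obtain $\limsup G(f)\le w+\theta+m/\theta$ for every $\theta>0$. ∎

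### 3.2 Peaks near the limit

For $R\ge2$ let
$$P_i=\{t\in T_L:\ |t-i|\le R,\ |f(t)|>1-R\varepsilon\}.$$
Cell $i$ is *$R$-isolated* if $P_i$ is a nonempty subset of $I_i$, and both $P_i$ and $f(P_i)$ have diameter at most $1/R$.

A sequence of random signals is *sparse* if $\langle(u_i)_+^2\rangle$ is bounded and, for every fixed $R$:

- the cells with $u_i>-R$ have bounded rate;
- those among them which are not $R$-isolated have rate tending to zero.

**Lemma 2.** *Let $x\in K$ be random and independent of $Z$, with $G(x+\varepsilon Z)\ge-B$ for a constant $B\ge0$. Then $x$ is sparse, and eventually*
$$\langle1\{u_i(x)>-A\}\rangle\le c(1+B)A\quad\text{for all }A\ge1.\tag{5}$$

The proof is in Appendix A. Since $h(x+\varepsilon Z)\ge h(x)$, the hypothesis $G(x)\ge-B$ also suffices.

For a sparse sequence, a diagonal argument gives $R_*\to\infty$ such that the second property holds with $R=R_*$. We may take $R_*\le\sqrt N$ and $R_*\varepsilon\to0$. We call the $R_*$-isolated cells *peaks*, and $P_i$ henceforth refers to $R_*$. At a peak, $t_i$ is the first point of $P_i$ which maximizes $|f|$, and $e_i=f(t_i)/|f(t_i)|$.

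Along a subsequence, the measures $\langle\delta_{u_i}\rangle$ converge vaguely on $\mathbb R$ to a measure $\nu$, the *intensity* of $f$. Counting only peaks gives the same limit.

### 3.3 Moving the peaks

Let $f$ be sparse, with finite entropy and intensity $\nu$. Fix $A$, and divide $[-A,A)$ into bins of equal width $\beta$ whose endpoints are not atoms of $\nu$.

We shall move every peak whose height is in $[-A,A)$. Let $a_i$ be its bin. Given $f$, draw new bins $b_i$ independently from distributions $\Pi_i$, which may depend on $f$ in any measurable way. Let $s_i\in\beta\mathbb Z$ be the translation which carries $a_i$ to $b_i$.

**Lemma 3.** *There is a random signal $\tilde f$ with the following properties.*

*(i) The difference $\tilde f-f$ equals $\varepsilon(s_ie_i+o(1))$ on each moved peak, $o(\varepsilon)$ on every other cell of height above $-R_*$, and $O(\varepsilon)$ everywhere. These error bounds are deterministic and uniform. In particular, the height of a moved peak changes by $s_i+o(1)$.*

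*(ii) For every fixed distribution $r$ on the bins,*
$$G(\tilde f)\ge G(f)+\langle H(\Pi_i)+\log r(a_i)\rangle-o(1),\tag{6}$$
*where the sum runs over the moved peaks.*

*Proof.* For $d=1$ let $\hat e_i=e_i$. For $d=2$ let $\hat e_i$ be the nearest to $e_i$ of $\lceil\sqrt{R_*}\rceil$ equally spaced points on the unit circle. By averaging over rotations, these points can be placed so that the moved peaks with $e_i$ within $c/R_*$ of a rounding boundary have rate $O(R_*^{-1/2})$.

Let $\psi$ be the $N$-periodization of $R_*\sin^2(t/\sqrt{R_*})/t^2$. It belongs to the signal space. Set
$$\tilde f=f+\varepsilon\sum_i s_i\hat e_i\,\psi(\cdot-i).$$
Each peak is at distance at least $R_*-1$ from every other cell of height above $-R_*$. On such a cell, the pulses of the other peaks therefore add up to $O(1/R_*)$. Also $\psi=1+O(1/R_*)$ on $[0,1]$, and the sum of all the pulses is bounded. Since $f=e_i+o(1)$ on $P_i$, this proves (i).

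Let $W$ list the triples $(a_i,b_i,\hat e_i)$, with blanks for the cells that are not moved. Given $W$, the signal $\tilde f$ is a translate of $f$. Therefore
$$h(\tilde f)=h(f)+H(W|f)-H(W|\tilde f).$$
Here $H(W|f)=\sum_iEH(\Pi_i)$, and
$$H(W|\tilde f)\le\sum_i\Big[H(b_i|\tilde f)+H(\hat e_i|b_i,\tilde f)+H(a_i|b_i)\Big].$$
The last term is at most $E[-\log r(a_i);\ i\text{ is moved}]$. It remains to show that the first two terms sum to $o(N\varepsilon)$.

Estimate $b_i$ by the bin of $u_i(\tilde f)$, or by a blank if this height is outside $[-A,A)$. By (i), an error requires either a cell of height above $-A-1$ which is not a peak, or a height within $o(1)$ of a bin endpoint. So the errors have rate $o(1)$. Moreover, $b_i$ is blank unless $O_i=\{u_i(\tilde f)>-A-1\}$ occurs, and $O_i$ has bounded rate. If $p_i$ is the error probability and $H_2$ the binary entropy, Fano's inequality gives
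$$H(b_i|\tilde f)\le \Pr(O_i)\,H_2\big(p_i/\Pr(O_i)\big)+p_i\log(2A/\beta).$$
The right side is concave and homogeneous in $(p_i,\Pr(O_i))$, so its sum is $o(N\varepsilon)$.

At a moved peak, estimate $\hat e_i$ by rounding the phase of $\tilde f$ at its maximizer in the cell. That phase is within $c/R_*$ of $e_i$. Thus there are no errors for $d=1$, and for $d=2$ their rate is $O(R_*^{-1/2})$. Fano's inequality bounds the sum by $O(N\varepsilon R_*^{-1/2}\log R_*)$. ∎

**Lemma 4.** *Let $f$ be sparse, with finite entropy and intensity $\nu$. Let $g$ be continuous and positive, with $g-1_-\in L^1(\mathbb R)$ and $\log g\in L^1(\nu)$. Then*
$$\limsup G(f)\le\int(g-1_-)-\int\log g\,d\nu.\tag{7}$$
*In particular, the uniform distribution on $K$ has intensity $1_-(u)\,du$.*

*Proof.* Take $A$ large, and let $w$ be the smallest bin endpoint with $A+w\ge\int_{-A}^Ag$. Apply Lemma 3 with $\Pi_i$ uniform on the bins in $[-A,w)$ and $r(a)$ proportional to $\int_ag$. Then
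$$G(\tilde f)\ge G(f)+\sum_a\nu(a)\log\Big(\frac1\beta\int_ag\Big)-o(1).$$
The heights of $\tilde f$ are at most $w+o(1)$, except in cells which are not peaks of $f$ or which had height at least $A$. Sparsity therefore gives $\limsup\langle(u_i(\tilde f)-w)_+\rangle=O(1/A)$. By (3), $\limsup G(\tilde f)\le w+O(A^{-1/2})$. Let $\beta\to0$ and then $A\to\infty$, avoiding the atoms of $\nu$. This proves (7).

The uniform distribution has $G=0$, and is sparse by Lemma 2. Let $k$ be continuous with compact support, and let $s$ be real. Take $g=e^{sk}$ on $(-\infty,0]$, continued to the right with arbitrarily small integral. Then (7) gives $s\int k\,d\nu\le\int_{-\infty}^0(e^{sk}-1)$. Letting $s\to0$ from both sides yields $\int k\,d\nu=\int_{-\infty}^0k$. ∎

## 4 Oversampled signals

We prove Theorem 1. Let $d=1$, $L\to\infty$ and $\varepsilon=L^{-2}$.

A peak of curvature $\kappa$ at distance $\xi/L$ from the grid exceeds its largest sample by about $\varepsilon\kappa\xi^2/2$. For $\xi$ uniform on $[0,\frac12]$, the mean excess is $\varepsilon\kappa/24$. We do not know the distribution of $\kappa$. However, a shift proportional to $\kappa$ is produced by the linear filters
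$$F_\pm f=f\pm\frac{\varepsilon}{24}f'',$$
whose determinants are explicit:
$$\log\det F_\pm=\sum_{|k|<N/2}\log\Big(1\mp\frac\varepsilon{24}\Big(\frac{2\pi k}N\Big)^2\Big)=\mp N\varepsilon\Big(\frac{\pi^2}{72}+o(1)\Big).\tag{8}$$

We treat two cases together:

- Case I: the source is $K_{N}$, the target is $K_{N,L}$, and $F=F_-$.
- Case II: the source is $K_{N,L}$, the target is $K_{N}$, and $F=F_+$.

Let $f$ be uniform on the source. Heights and peaks refer to the time set of the source, unless stated otherwise. By Lemma 4, the peaks with height in $[-A,0)$ have rate $A+o(1)$. By (1), the first three derivatives of $f$ are bounded by $c$.

**The shape of a peak.** Consider a peak of bounded height, and suppose $f>0$ on $P_i$; the other sign is symmetric. Let $t$ maximize $f$ on the interval spanned by $P_i$.

The point $t$ is interior to this interval. In Case I this is clear. In Case II it follows from
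$$f(t_0\pm1/L)\ge2f(t_0)-1-c\varepsilon,\qquad t_0\in T_L,$$
which shows that both neighbours of any point of $P_i$ of bounded height are also in $P_i$.

Put $\kappa=-f''(t)$ and $\xi=L\operatorname{dist}(t,T_L)$. Throughout the interval, $f''=-\kappa+o(1)$. By Taylor's formula, the continuous height exceeds the grid height by $\kappa\xi^2/2+o(1)$. The filter $F_\pm$ changes both heights by $\mp\kappa/24+o(1)$. Hence, on this interval, the height of $Ff$ over the time set of the target is
$$u_i(f)+D_i+o(1),\qquad D_i=\begin{cases}\kappa\,(1/24-\xi^2/2)&\text{in Case I},\\ \kappa\,(\xi^2/2-1/24)&\text{in Case II}.\end{cases}\tag{9}$$
Note that $|D_i|\le\kappa/12\le c$.

**The mean of $D_i$.** We claim that for fixed $A$, summing over the peaks with height in $[-A,0)$,
$$\limsup\langle D_i\rangle\le0.\tag{10}$$
Fix $\kappa_0>0$. The peaks with $\kappa<2\kappa_0$ contribute at most $cA\kappa_0$ in absolute value.

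In Case I, consider all local maxima of $|f|$ with $|f|\ge1-A\varepsilon$ and $|f''|\ge\kappa_0$. The law of $f$ is invariant under all real time shifts, and the average of $\xi^2$ over shifts is $1/12$. So the sum of $\kappa(1/24-\xi^2/2)$ over these maxima has mean zero.

Since $f'''$ is bounded, each cell contains at most $c(1+1/\kappa_0)$ such maxima. The cells which are not peaks therefore contribute $o(1)$ to the normalized sum. In a peak, such a maximum must be the maximizer, because $|f|$ is then strictly concave on an interval containing $P_i$. Letting $\kappa_0\to0$ proves (10).

In Case II only grid shifts are available, and we use convexity instead. For a grid point $t_0$, define $v,z,k$ by
$$f(t_0)=v,\qquad f(t_0\pm1/L)=v+\varepsilon(\pm z-k/2).$$
Consider the event
$$v\ge1-A\varepsilon,\qquad k\ge\kappa_0,\qquad|z|\le k/2.$$
On it, $t_0$ is a local maximum on the grid. By Taylor's formula, the adjacent continuous maximum has $\kappa=k+o(1)$ and $\xi=|z|/k+o(1)$.

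The vector $(v,z,k)$ is a linear image of a uniform point of a convex body, so its density is log-concave. Time reversal about $t_0$ shows that this density is even in $z$. Hence, given $v$, $k$ and the event, $|z|/k$ has a nonincreasing density on $[0,\frac12]$. Its mean square is then at most $1/12$, and
$$E\Big[k\Big(\frac{z^2}{2k^2}-\frac1{24}\Big);\ \text{the event}\Big]\le0.$$
Sum this over the grid points and over both signs of $f$. Almost surely no two samples are equal. So, as in Case I, each cell contains a bounded number of these grid maxima, and in a peak such a maximum must be $t_i$. Letting $\kappa_0\to0$ proves (10).

**Comparison of the volumes.** Take $A$ large and $\beta\le1$, with $0$ a bin endpoint. Apply Lemma 3 with $\Pi_i$ uniform on the bins contained in $[-A,-D_i)$, and $r$ uniform on the bins in $[-A,0)$. Then
$$H(\Pi_i)+\log r(a_i)\ge\log\Big(1-\frac{D_i+\beta}A\Big)\ge-\frac{D_i+\beta}{A}-\frac c{A^2}.$$
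By (6) and (10),
$$h(\tilde f)\ge\log V_{\rm source}-N\varepsilon\big(\beta+c/A+o(1)\big).\tag{11}$$

We now examine $F\tilde f$ on the time set of the target. By (1) and Lemma 3(i), $F\tilde f-Ff=\tilde f-f+O(\varepsilon^2)$. The heights of $F\tilde f$ are thus bounded above by a constant depending only on $A$.

A point of positive height lies within $1/L$ of a source point at which $f$ has bounded height. If that source point is in a peak, then (9) and the choice of $\Pi_i$ bound the height of $F\tilde f$ by $o(1)$. For an unmoved peak this holds because $u_i+D_i<-A+c<0$. The cells containing the other such source points have rate $o(1)$.

So (3) applies to the target with $w=m=0$, and gives $h(F\tilde f)\le\log V_{\rm target}+o(N\varepsilon)$. Combine this with (11), and let $\beta\to0$ and $A\to\infty$:
$$\log V_{\rm target}\ge\log V_{\rm source}+\log\det F-o(N\varepsilon).$$
By (8), Case I gives the lower bound and Case II the upper bound in
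$$\log\frac{V_{N,L}}{V_N}=\frac{N}{L^2}\Big(\frac{\pi^2}{72}+o(1)\Big).$$
Multiplying by $2/N$ proves Theorem 1. ∎

## 5 Capacity of low pass and band pass signals

We prove Theorem 2, with $\varepsilon=\sigma$. For any input,
$$\frac1NI(x;y)=\frac d2\log(\gamma_{N,L}\,\rho)+G(y)\sqrt{d/\rho}.$$
We must therefore show that $\sup_xG(y)\to\alpha$.

### 5.1 The effect of the noise

At a peak of $y$, put $z_i=\operatorname{Re}(\bar e_iZ(t_i))$, where $t_i$ and $e_i$ are those of $y$.

**Lemma 5.** *Let $x$ satisfy the hypothesis of Lemma 2 and have intensity $\nu$. Then $y$ is sparse. For every bounded continuous $k(u,z)$ which vanishes for large $|u|$, summing over the peaks of $y$,*
$$\langle k(u_i(y),z_i)\rangle\to\iint k(v+z,z)\,\phi(z)\,dz\,\nu(dv).\tag{12}$$
*In particular, the intensity of $y$ has density $\nu*\phi$.*

*Proof.* Fix $R$, and let $\zeta_i=1+\sup_{|t-i|\le R}(|Z|+|Z'|)$. By the Sobolev inequality and stationarity, each moment of $\zeta_i$ is bounded uniformly in $N$.

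We have $u_i(y)<u_i(x)+\zeta_i$ and $u_i(x)\le0$. So (5) and independence bound both $\langle(u_i(y))_+^2\rangle$ and the rate of $\{u_i(y)>-R\}$. They also show that the rate of $\{u_i(x)>-R-\zeta_i,\ \zeta_i>S\}$ is $O(1/S)$.

Now let $\zeta_i\le S$ and $u_i(x)>-R-S$. Apart from cells of rate $o(1)$, cell $i$ is a peak of $x$. Let $z_i^0$ be defined like $z_i$, but from the maximizer and phase of $x$. Given $x$, it is standard Gaussian.

On the set $P_i$ of $x$ we have $|y|=|x|+\varepsilon(z_i^0+o(1))$. At the other points of $T_L$ with $|t-i|\le R$, the height of $y$ is at most $S-R_*$. Hence $u_i(y)=u_i(x)+z_i^0+o(1)$ and $z_i=z_i^0+o(1)$. Also, cell $i$ is $R$-isolated for $y$ whenever $u_i(y)>-R$. Passing to the limit and then letting $S\to\infty$ proves the lemma. ∎

### 5.2 Upper bound

The uniform input has $G(y)\ge0$, so it suffices to consider inputs with $G(y)\ge0$. By Lemma 2, such an input has an intensity $\nu$ on $(-\infty,0]$ with $\nu([-A,0])=O(A)$ for $A\ge1$.

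By Lemma 5, the output is sparse with intensity $q=\nu*\phi$. This function grows at most linearly on the left and has Gaussian decay on the right. On the right, $|\log g_*(u)|=O(1+u^2)$. With the decay of $g_*-1$ on the left, this gives $\int q|\log g_*|<\infty$. Lemma 4 now yields
$$\limsup G(y)\le\alpha-\int(\phi*\log g_*)\,d\nu\le\alpha.$$

For the uniform input we have $q=Q$, and (7) with $g=Q$ gives $\limsup G(y)\le\alpha_0$.

### 5.3 Lower bound

Call $p\ge0$ a *profile* if it vanishes on $(0,\infty)$, equals 1 on some $(-\infty,-A)$, is constant on equal bins of $[-A,0)$, and satisfies $\int_{-A}^0p=A$. Put $q=p*\phi$. We construct inputs with
$$\liminf G(y)\ge-\int q\log q.\tag{13}$$

Let $f$ be uniform on $K$. Apply Lemma 3 with $\Pi_i(b)=\frac1A\int_bp$, and $r$ uniform on the bins in $[-A,0)$. All heights of $\tilde f$ are at most $o(1)$. So division by a deterministic factor $1+o(\varepsilon)$ gives a signal $x\in K$. By Lemmas 3 and 4, $x$ has intensity $p(u)\,du$, and
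$$G(x)\ge-\int p\log p-o(1).\tag{14}$$
For $p=1_-$ we simply take $x=f$. In both cases Lemma 5 applies.

Next, $h(y)=h(x)+I(Z;y)$. To bound this information we use two known inequalities.

- The large sieve [12]: if the points $t_i$ are at least $S$ apart modulo $N$, then every signal satisfies $\sum_i|f(t_i)|^2\le(1+1/S)\sum_{j=0}^{N-1}|f(j)|^2$.
- The Gaussian Hölder inequality [13]: if standard Gaussian variables $z_i$ are jointly Gaussian with covariance matrix at most $\lambda$ times the identity, then $E\prod_ie^{k_i(z_i)/\lambda}\le\prod_i(Ee^{k_i(z_i)})^{1/\lambda}$.

Fix $\lambda>1$, and condition on $y$. Its peak locations are at least $R_*-2$ apart. Hence, under the prior law of $Z$, the variables $z_i$ eventually have covariance at most $\lambda$ times the identity.

Apply the Donsker–Varadhan inequality to the posterior and prior laws of $Z$, with the function $\lambda^{-1}\sum_ik(u_i(y),z_i)$. Averaging over $y$ gives
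$$\frac{\lambda\,I(Z;y)}{dN\varepsilon}\ge\Big\langle k(u_i(y),z_i)-\log\int e^{k(u_i(y),z)}\phi(z)\,dz\Big\rangle.$$
Pass to the limit by (12), and let $\lambda\to1$. Then let $k$ run through truncated and smoothed versions of $\log(p(u-z)/q(u))$. We obtain
$$\liminf\frac{I(Z;y)}{dN\varepsilon}\ge\iint p(u-z)\phi(z)\log\frac{p(u-z)}{q(u)}\,dz\,du=\int p\log p-\int q\log q.$$
Adding (14) proves (13). For $p=1_-$, this completes the statement on the uniform input.

It remains to approach $\alpha$ by profiles. Put $J(q)=\int(q-q\log q-1_-)$. Then $J(g_*)=\alpha$, while $J(q)=-\int q\log q$ for a profile. We modify $\mu$ in three steps.

1. Replace $\mu$ by $\mu_1=\chi\mu+(1-\chi)\,du$. Here $\chi=1$ on $[-S,\infty)$, $\chi=0$ on $(-\infty,-2S]$, and $\chi$ is linear in between. Let $q_1=\mu_1*\phi$. For $u>-S/2$ we have $q_1-g_*=O(e^{-(u+S)^2/4})$. On $[-3S,-S/2]$ we have $q_1-1=O(1/S)$, with Gaussian decay further left. On the negative axis the integrand of $J$ is $O((q_1-1)^2)$. Hence $J(q_1)\to\alpha$ as $S\to\infty$.
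2. Fix $S$. Cancel the excess mass $\mu_1([-2S,0])-2S$ by subtracting a constant density on $[-A,-2S]$. This density is $O(1/A)$, so the same quadratic bound shows that $J$ changes by $o(1)$ as $A\to\infty$.
3. Fix $A$, and average the measure over bins of $[-A,0]$ of width $\beta\to0$. By dominated convergence, $J$ again changes by $o(1)$.

The result is a profile with $J$ arbitrarily close to $\alpha$. This proves Theorem 2. ∎

## 6 Conclusions

We determined the leading error of the two approximations made in [1]. Table 1 summarizes the results for long signals.

**Table 1.** Errors of the volume method, in nats.

| Quantity | Previously known | This work |
|---|---|---|
| $\log(\gamma_{N,L}/\gamma_N)$, low pass, $N,L\to\infty$ | between $0$ and $(1+o(1))\pi^2/(4L^2)$, by (1) | $\sim\pi^2/(36L^2)$ |
| Capacity minus volume bound, low pass, $\rho\to\infty$ | vanishing [1], [4] | $\sim\alpha/\sqrt\rho$ |
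| Capacity minus volume bound, band pass, $\rho\to\infty$ | vanishing [1], [4] | $\sim\sqrt2\,\alpha/\sqrt\rho$ |

The leading term of the oversampling error is $1.19/L^2$ dB. This is $0.074$ dB at $L=4$, and $0.0013$ dB at the value $L=30$ used in [1]. Our proofs give no explicit rate for the remainder, so these figures are not certified bounds.

Using the leading term even at $L=1$ would give $\gamma\approx\frac2{\pi e}e^{-\pi^2/36}=0.178$, close to the Monte Carlo value in [1]. This is an observation and not a theorem.

Future work: Explicit remainders in Theorem 1 would turn volume computations at small $L$ into narrow bounds on $\gamma$. The band pass analogue of Theorem 1 also remains open. The curvature of the envelope is not linear in the signal, so the filter argument does not apply directly.

## Appendix A. Proof of Lemma 2

We detect near-limit peaks through the value and derivative of the signal on a fine grid. A similar discretization is used for near-minima of Gaussian polynomials in [11].

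**An exponential bound.** Fix $R\ge2$ and $\eta>0$. A *test* consists of:

- the functionals $f(t)$ and $f'(t)$, for some $t\in[-1,2]$;
- optionally a third functional $f(t')$, with $|t'|\le R+1$ and $|t-t'|\ge\eta/2$;
- a Borel set of permitted values of these functionals.

Take a finite family of tests whose sets have total Lebesgue measure $p$. Let $\mathcal B_i$ be the set of signals $f$ such that $f(\cdot+i)$ passes at least one test. We claim that for large $N$, $\lambda\ge0$ and $\tau<1/d$,
$$\int\exp\Big(-\frac{\Gamma}{\tau}+\lambda\sum_i1_{\mathcal B_i}\Big)df\le V(1-d\tau)^{-N}\exp\big(Np\,e^{k(1+\lambda)}\big).\tag{15}$$
The constant $k$, and the constants $k_0,k_1,k_2$ below, are absolute if the third functional is not used. Otherwise they depend only on $R$ and $\eta$.

Fix a real Schwartz function with spectrum in $(-\pi,\pi)$ and no zeros in the range of the test points. Multiplying it by Hermite interpolation polynomials gives, for each test, functions dual to its functionals. By compactness, these functions and their derivatives are bounded at time $s$ by $k_1/(1+s^2)$.

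Let $\mathcal S$ be a set of cells at mutual cyclic distances at least $k_0$, and choose one test for each of them. Let $\Lambda$ map a signal to the values of all the chosen functionals. Let $\Psi$ map a coefficient vector to the corresponding sum of shifted and periodized dual functions.

For $k_0$ large and $N\ge k_0$, the matrix $\Lambda\Psi$ is within $1/2$ of the identity in the $\ell^\infty$ operator norm. Thus $\Psi_1=\Psi(\Lambda\Psi)^{-1}$ is a right inverse of $\Lambda$, and
$$\sum_j\ \sup_{\|v\|_\infty\le1}M_j(\Psi_1v)\le k_2|\mathcal S|.$$

Consider the body in (2), and the image of its Lebesgue measure under $\Lambda$. Thicken any fibre of the body by adding $\{\Psi_1v:\|v\|_\infty\le1\}$. The volume of the thickened fibre is at least the image density at that fibre. It lies in a body of the same type, with $\sum w_j$ increased by at most $k_2|\mathcal S|$.

So (2) bounds the image density everywhere by $V\exp(d\sum w_j+dk_2|\mathcal S|)$. Integrate over the permitted values, sum over the choices of tests, and average over exponential $w_j$ as in (4). This gives
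$$\int e^{-\Gamma/\tau}\prod_{i\in \mathcal S}1_{\mathcal B_i}\,df\le V(1-d\tau)^{-N}(e^{dk_2}p)^{|\mathcal S|}.$$

Finally, partition the cells into $2k_0$ classes, each $k_0$-separated. Within one class, expand $\prod_i(1+e^{2k_0\lambda}1_{\mathcal B_i})$ and use the last bound. Hölder's inequality across the classes gives (15).

Now put $y=x+\varepsilon Z$ and $m=\langle(u_i(y))_+\rangle$, which is finite for each system. Take $\tau=\theta\varepsilon$ with $\theta$ fixed. The Gibbs variational inequality and (15) give, eventually,
$$\lambda\langle1_{\mathcal B_i}(y)\rangle\le B+2\theta+\frac m\theta+e^{k(1+\lambda)}\frac p\varepsilon.\tag{16}$$

**Proof of (5).** Every rate is at most $1/\varepsilon$, so we may assume that $A\varepsilon$ is below a small absolute constant. Let $\delta$ be the least element of $T_L$ with $\delta\ge\sqrt{A\varepsilon}$. Either $\delta=1/L$ or $\delta\le2\sqrt{A\varepsilon}$.

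Suppose that $t\in T_L$ and $|x(t)|>1-A\varepsilon$. The function $|x|^2$ has second derivative bounded by $c$, and is at most 1 at $t\pm\delta$. So its derivative at $t$ is at most $c\delta$ in absolute value.

Let $\hat t$ be the point of $\delta\mathbb Z$ nearest to $t$. It equals $t$ when $\delta=1/L$. In either case, the pair $(v,v')=(x(\hat t),x'(\hat t))$ satisfies
$$\big||v|^2-1\big|\le cA\varepsilon,\qquad|\operatorname{Re}\bar vv'|\le c\delta,\qquad|v'|\le c.\tag{17}$$
Given $x$, with probability at least $3/4$ the same holds for $y$, with a larger $c$.

The set (17) has measure at most $cA\varepsilon\delta$, and a cell requires at most $c/\delta$ points $\hat t$. These tests therefore have $p\le cA\varepsilon$. Write $n(A)$ for the left side of (5). Then (16) with $\lambda=1$ gives
$$n(A)\le2(B+2\theta+m/\theta)+cA.$$

Let $\zeta=1+M_i(Z)$, so that $E\zeta^2\le c$. We have $(u_i(y))_+\le\zeta\,1\{u_i(x)>-\zeta\}$. By independence,
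$$m\le E[\zeta\,n(\zeta)]\le c(1+B+\theta+m/\theta).$$
Choosing $\theta$ to be a large absolute constant gives $m\le c(1+B)$, and (5) follows. With this choice, (16) becomes
$$\lambda\langle1_{\mathcal B_i}(y)\rangle\le c(1+B)+e^{k(1+\lambda)}p/\varepsilon.\tag{18}$$

**Isolation.** Fix $A=R$ and $\eta<1/(10R)$. Suppose that $u_i(x)>-R$ and that cell $i$ is not $R$-isolated. Let $P_i$ refer to this $R$, and pick $t\in P_i\cap I_i$. There are two possibilities.

First, some $t'\in P_i$ may satisfy $|t-t'|>\eta$. Round $t'$ as above. Add to the test (17) the third functional $v''=f(\hat t')$, with the condition $||v''|^2-1|\le cR\varepsilon$. The two rounded points are eventually at least $\eta/2$ apart. These tests have $p\le cR^3\varepsilon^2/\delta=o(\varepsilon)$.

Otherwise, $P_i$ lies within $\eta$ of $t$. Both diameter conditions then hold by (1), so $P_i$ must contain a point outside $I_i$. Hence $t$ is within $\eta$ of an integer, and $1/L\le\eta$. Eventually $\delta\le\eta$, so only $c\eta/\delta$ of the tests (17) are needed. These have $p\le cR\eta\varepsilon$, and their constant $k$ is absolute.

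In both cases, given $x$, the output passes a test with probability at least $1/2$. By (18), the upper limit of the rate of such cells is at most
$$\frac c\lambda\big(1+B+R\eta\,e^{k(1+\lambda)}\big),$$
with $k$ absolute. Let $\eta\to0$ and then $\lambda\to\infty$. Since also $u_i(x)\le0$, the input is sparse. ∎

## Appendix B. Signals that are not periodic

Let $\mathcal I(T)$ be the supremum of the mutual information between $x$ and the observation $dY=x\,dt+\sigma\,dW$ on $[0,T]$. Here $W$ is a standard $d$-dimensional Brownian motion. The supremum is over random signals on $\mathbb R$ with spectrum in $[-\pi,\pi]$ and $\|x\|\le1$. Since the noise is white, $\mathcal I$ is subadditive, and we define $C(\rho)=\lim\mathcal I(T)/T$.

Periodic signals are admissible, so $\limsup C_N\le C$.

For the converse, fix $0<\delta<1$, and put $T=N/(1+\delta)$ and $x_1(t)=x(t/(1+\delta))$. Observing $x$ on $[0,T]$ is equivalent to observing $x_1$ on $[0,N]$ at noise level $(1+\delta)\sigma^2$.

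Let $w$ be the convolution of $1_{[0,N]}$ with a Fejér probability density whose spectrum is in $[-\delta,\delta]$. The shifts of $w$ by multiples of $N$ sum to 1. So the $N$-periodization $x_2$ of $wx_1$ lies in $K_N$, and
$$\int_0^N|x_1-x_2|^2\le4\int_0^N(1-w)=o(N).$$

Split the noise into independent parts of levels $\sigma^2$ and $\delta\sigma^2$. Give the receiver $x_2$ in the first noise and $x_1-x_2$ in the second. The second observation carries at most $E\int|x_1-x_2|^2/(2\delta\sigma^2)=o(N)$ nats. Hence $\mathcal I(T)\le NC_N+o(N)$. Letting $\delta\to0$ shows that $C=\lim C_N$.

By Theorem 2, $|C_N(\rho)-\frac d2\log(\gamma_N\rho)|\le c/\sqrt\rho$ for all sufficiently large $N$ and $\rho$. Since $C_N(\rho)$ has a finite limit for each $\rho$, so does $\log\gamma_N$. Letting $N\to\infty$ in Theorem 2 gives the expansion in the Corollary, because $\log(1+\gamma\rho)-\log(\gamma\rho)=O(1/\rho)$.

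Finally, let $d=1$. Then $\gamma_{N,L}\le\gamma_{N,1}=2/\pi e$. For a fixed large $L$, Theorem 1 gives $\gamma\,e^{\pi^2/(72L^2)}\le2/\pi e$, and so $\gamma<2/\pi e$. ∎
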